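\documentclass[letterpaper,11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\V}{\mathcal{V}}
\newcommand{\Paths}{\mathcal{P}}
\newcommand{\An}{\mathit{An}}
\newcommand{\vA}{\vec{A}}
\newcommand{\vB}{\vec{B}}
\newcommand{\vF}{\vec{F}}
\newcommand{\vL}{\vec{L}}
\newcommand{\vR}{\vec{R}}
\newcommand{\vS}{\vec{S}}
\newcommand{\vW}{\vec{W}}
\newcommand{\vZ}{\vec{Z}}
\newcommand{\vs}{\vec{s}}
\newcommand{\vw}{\vec{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\iv}[2]{\langle #1;\,#2\rangle}
\newcommand{\var}[1]{\mathit{#1}}

\begin{document}

\title{Which Variables Does a Causal Model Need?\\
Graphical Criteria for the Stability of Causation}
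\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether $X=x$ is a cause of $Y=y$ according to the Halpern--Pearl (HP)
definitions can change when variables are added to a model, even if all
counterfactuals about the old variables are preserved. Given an acyclic
causal graph, call a set of its variables \emph{appropriate} if leaving
out the others never changes this verdict, whatever the finite ranges,
equations, and context. For the original and the modified HP
definitions, the appropriate sets are characterized here by conditions
on the graph, with separate exact conditions for the stability of
causation and of non-causation. For both definitions, a smallest
appropriate set can be found in polynomial time, and a further graphical
condition says exactly when the smaller model fails to determine the
verdict by any method. For the updated HP definition, a sufficient
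condition is given for each kind of stability. The one for non-causation
is necessary if every proper descendant of $X$ has a background variable
of its own in the model. The one for causation is necessary if, in
addition, all the omitted variables are descendants of $X$.
\end{abstract}

\section{Introduction}

The Halpern--Pearl (HP) definition of causality comes in three versions:
original \cite{HP01}, updated \cite{HP05}, and modified \cite{Hal15}.
Each gives a verdict relative to a causal model, and the verdict depends
on which variables the model contains. Halpern and Pearl \cite{HP01}
named the lack of a general theory for choosing variables as an important
problem. Halpern and Hitchcock \cite{HH10} asked whether there is a point
at which a model has enough of them.

Halpern \cite{Hal16} showed how much turns on this question. He answered
a number of purported counterexamples to the HP definition by telling two
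stories that fit the same small model, and separating them with variables
for the mechanisms involved. He also proved that a verdict can alternate
forever along a sequence of \emph{conservative extensions}, which
preserve all counterfactuals about the old variables. Under a normality
assumption, he showed, a single-variable non-cause remains a non-cause;
a cause can still be lost. His advice is to represent the mechanism,
especially when there are several, but he offers this only as a
heuristic.

In this paper I give exact criteria. Suppose that we know which variables
may influence which, in the form of a graph $G$, but have equations only
for a subset $\V$ of the variables. When is the verdict on ``$X=x$ is a
cause of $Y=y$'' guaranteed to be the one that the full model would give?
The guarantee is to cover all finite ranges, equations, and contexts
consistent with $G$, as graphical criteria for identifying causal effects
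do \cite{Pearl}. There are three results.

First, Theorem~\ref{thm:main} gives necessary and sufficient conditions
for causes to remain causes, and for non-causes to remain non-causes,
under the original and modified definitions. It does the same for being
\emph{part of} a cause under the modified definition, when $X$ has no
parents. For the updated definition it gives two sufficient conditions.
The one for non-causes is necessary when every proper descendant of $X$
has its own background variable in $\V$; the one for causes is necessary
when, in addition, the omitted variables are descendants of $X$. The
latter condition also supplies the missing half of Halpern's stability
result with normality (Corollary~\ref{cor:normal}).

Second, for the original and modified definitions, the graph determines
a family of disjoint sets of variables such that $\V$ gives the guarantee
iff it meets each of them (Theorem~\ref{thm:min}). This yields a
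polynomial-time recipe for a smallest appropriate model.

Third, for the same two definitions, Theorem~\ref{thm:stories} says
exactly when two stories with different verdicts can fit one model on
$\V$. The main obstruction is an arrow of the small model that stands for
two paths of $G$. This is a precise form of Halpern's advice about
mechanisms.

The closest earlier result is due to Hopkins \cite{Hop02} and Eiter and
Lukasiewicz \cite{EL02}. They show that, for the original definition, it
is enough to keep the variables on paths from $X$ to $Y$ together with
their parents. That condition is not necessary, but
Lemma~\ref{lem:boundary} below builds on the idea. Halpern and Hitchcock
\cite{HH10} draw attention to whether new variables create new paths.
Gallow \cite{Gal21} shows that even removing an interpolated variable can
change the verdicts of standard definitions, and proposes a definition
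that avoids this. McDonald \cite{McD25} argues for a principle about
which mediators a model must include, and Beckers \cite{Bec21} studies
notions of equivalence stronger than conservative extension. For a
different problem, the efficient estimation of average effects, Guo,
Perkovi\'c, and Rotnitzky \cite{GPR} give a complete graphical criterion
for the variables needed. I know of no earlier such criterion for the HP
definitions.

Section~\ref{sec:review} recalls the definitions.
Section~\ref{sec:criteria} states the criteria and applies them to
familiar examples, and Sections~\ref{sec:tools}--\ref{sec:updated} prove
them. Section~\ref{sec:min} finds the smallest appropriate models, and
Section~\ref{sec:stories} deals with the two-stories question.
Section~\ref{sec:concl} says what is left open.

\section{Review}\label{sec:review}

\subsection{Causal models}

Let $G$ be a finite directed acyclic graph. All paths are directed, and a
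vertex counts as its own ancestor and descendant. A \emph{causal model on
$G$} has the vertices of $G$ as its endogenous variables. Each has a
finite range and an equation giving its value as a function of its
parents and of the \emph{context}, a setting of the exogenous variables.
An \emph{intervention} $\vS\gets\vs$ replaces the equations for $\vS$ by
constants. A context and an intervention determine the value of every
variable.

Fix a context. The \emph{actual} values are those obtained with no
intervention. To \emph{reset} a variable is to set it to its actual
value. I write $\iv{\vS\gets\vs}{\vR}$ for the intervention that resets
$\vR$ and sets the variables in $\vS-\vR$ according to $\vs$.

\subsection{The definitions of causality}

Throughout, $X$ and $Y$ are distinct variables with actual values $x$ and
$y$. For a single variable $X$, the HP conditions AC1 (actuality) and AC3
(minimality) then hold automatically, leaving the following.

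\begin{definition}
$X=x$ is a cause of $Y=y$ according to the \emph{updated} definition if
there is a \emph{witness} $(\vW,\vw,x')$, with $X\notin\vW$, such that
\begin{description}
\item[\rm AC2(a).] $Y\ne y$ under $X\gets x',\vW\gets\vw$;
\item[\rm AC2(b).] $Y=y$ under $\iv{X\gets x,\vW'\gets\vw}{\vR}$ for all
$\vW'\subseteq\vW$ and all $\vR$ disjoint from $\vW$.
\end{description}
The \emph{original} definition uses AC2(b$'$), which requires this only
for $\vW'=\vW$.

Call a set $\vS$ \emph{effective} if $Y\ne y$ under some intervention
$\iv{\vS\gets\vs}{\vR}$. According to the \emph{modified} definition, the
causes of $Y=y$ are the minimal effective sets, with their actual values.
Thus $X=x$ is a cause if $\{X\}$ is effective, and it is \emph{part of a
cause} if $X$ belongs to a minimal effective set.
\end{definition}

The modified definition is usually stated with $\vR$ disjoint from $\vS$.
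This makes no difference, since $\vs$ may contain actual values.

\subsection{Conservative extensions}

Fix a set $\V$ of vertices containing $X$ and $Y$. Its members are
\emph{visible}, and the other vertices are \emph{hidden}. The
\emph{reduct} of a model $M'$ on $G$ is the model $M$ with variables $\V$
in which the equation for $Q$ gives the value that $Q$ takes in $M'$ when
all other visible variables are set. To say that $M$ is a reduct of $M'$
is just to say that $M'$ is a conservative extension of $M$
\cite[Definition 4.2]{Hal16}. By \cite[Lemma 4.3]{Hal16}, the two models
then agree on the values of visible variables under every intervention on
visible variables. So the verdict of $M$ is obtained by applying the
definition in $M'$ while allowing only visible variables to be set or
reset.

\begin{definition}
Given $G$, $\V$, $X$, $Y$, and a definition of causality,
\emph{causation is stable} if, for all models $M'$ on $G$ and all
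contexts, whenever $X=x$ is a cause of $Y=y$ in the reduct $M$, it is a
cause in $M'$. \emph{Non-causation is stable} if the converse always
holds. The set $\V$ is \emph{appropriate} if both are stable. Stability
for parts of causes is defined in the same way.
\end{definition}

In testing whether $X=x$ is a cause, $X$ is always set, so the arrows
into $X$ play no role. Neither do variables with no path to $Y$. I
therefore delete first the arrows into $X$, and then the variables with
no path to $Y$. If $X$ is deleted, it is never a cause. So from now on,
\emph{$X$ has no parents and every variable has a path to $Y$}. For parts
of causes the arrows into $X$ can matter, so the results on parts assume
that $X$ had no parents to begin with.

\section{The Criteria}\label{sec:criteria}

\subsection{The main theorem}

A \emph{causal path} is a path from $X$ to $Y$. For
$\vS\subseteq\V-\{Y\}$, an \emph{$\vS$-path} is a path from a member of
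$\vS$ to $Y$ that contains no other member of $\vS$.

\begin{definition}
A variable $U$ is a \emph{side input} if it is a parent of a variable on
some causal path that avoids $U$.

A hidden variable $H$ is an \emph{$\vS$-bridge} if there is an $\vS$-path
$\tau$ through $H$ such that each visible variable on $\tau$ lies on some
$\vS$-path that avoids $H$. It is a \emph{weak $\vS$-bridge} if this
holds with the first variable of $\tau$ exempted. It is a \emph{trap} if,
for some $\vS$, it is a weak $\vS$-bridge and some path from $X$ to $H$
avoids $\vS$.
\end{definition}

Intuitively, resetting a bridge cuts $\tau$ in a way that no visible
variable can imitate: each of them would also cut a path that the bridge
leaves intact.

The updated definition needs other notions. Let $\An(Q)$ be the set of
ancestors of $Q$, and let $\An_P(Q)$ be the set of ancestors of $Q$ once
the arrows into $P$ are deleted.

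\begin{definition}
$Q$ \emph{seals} a set $\vA$ if every path from a member of $\vA$ to $Y$
contains $Q$. Write $P\lhd Q$ if $P$ is a proper ancestor of $Q$,
$X\notin\An_P(Q)$, and $Q$ seals $\An_P(Q)$.

A \emph{private input} of $C$ is a visible parent of $C$, other than $X$,
that has no parents and no other child. $G$ \emph{has private inputs} if
every proper descendant of $X$ has one.
\end{definition}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For the modified definition, causation is always stable.
Non-causation is stable iff there is no $\{X\}$-bridge.
\item[(b)] For the modified definition, if $X$ has no parents in the
given graph, not being part of a cause is stable iff every hidden
variable lies on every causal path. Being part of a cause is stable iff
there is no $\vS$-bridge for any $\vS$ that some causal path avoids.
\item[(c)] For the original definition, non-causation is stable iff every
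side input is visible. Causation is stable iff there is no trap.
\item[(d)] For the updated definition, non-causation is stable if U1
holds, and causation is stable if U2 holds:
\begin{description}
\item[\rm U1.] for every hidden $H$, there is a visible $Q$ with
$H\lhd Q$;
\item[\rm U2.] for every hidden $H$, either there is a visible $P$ with
$P\lhd H$, or $H$ seals $\An(H)-\{X\}$.
\end{description}
If $G$ has private inputs, then U1 is also necessary. If, in addition,
every hidden variable is a descendant of $X$, then U2 is also necessary.
\end{enumerate}
Each of these conditions can be checked in time polynomial in the size of
$G$.
\end{theorem}

The first sentence of (a) is immediate and known \cite{Book}. As for (d),
a private input is what we get by making an exogenous influence on a
single variable endogenous. Adding such inputs to proper descendants of
$X$ changes neither U1 nor U2, since an old variable seals a new input
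iff it seals that input's child. Hence, in \emph{every} graph, U1 is
exactly the condition for non-causation to be stable however many of
these influences are made endogenous.

The claim about polynomial time can be settled at once. Only the bridges
need comment. Let $H$ be a (weak) $\vS$-bridge with path $\tau$, let $P$
be the last visible variable before $H$ on $\tau$, and let $Q$ be the
first after it. By splicing paths at $P$ and at $Q$, we see that the
requirement holds for all the relevant variables of $\tau$ once it holds
for $P$ (unless $P$ is exempt) and for $Q$. The spliced paths start at
just two members of $\vS$: the start of $\tau$, and the start of the path
through $Q$ that avoids $H$. So it suffices to consider sets with
$|\vS|\le2$, and for each choice of $\vS$, $P$, $H$, and $Q$, only
reachability tests remain.

\subsection{The examples}

The following examples are all discussed in \cite{Hal16}.

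\begin{example}\label{ex:rock}
Suzy and Billy throw rocks at a bottle. The graph has the paths
$\var{ST}\to\var{SH}\to\var{BS}$ and $\var{BT}\to\var{BH}\to\var{BS}$,
each going from a throw through a hit to the shattering, and the arrow
$\var{SH}\to\var{BH}$. The naive model hides the hits. For $X=\var{BT}$,
the variable $\var{SH}$ is a side input, and once it is made visible,
$\var{BH}$ is a trap, with $\vS=\{\var{SH}\}$. So the original definition
needs both of the variables that Halpern and Pearl added. The modified
definition needs only $\var{BH}$, which is a bridge for $X=\var{ST}$.
\end{example}

\begin{example}\label{ex:gun}
In the example of Hopkins and Pearl \cite{HopP03}, a prisoner dies ($D$)
if $A$ loads the gun of $B$ and $B$ shoots, or if $C$ shoots. Let $X=A$,
and let $E$ be a hidden variable with parents $A$ and $B$, where $D$ has
parents $E$ and $C$. Then $E$ is a trap, with $\vS=\{B,C\}$. But
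$E\lhd D$, and $E$ seals $\{B,E\}$, so U1 and U2 hold. The model without
$E$ is thus appropriate for the updated definition and not for the
original one. This accounts for the two known ways of dealing with the
example: adding $E$, and moving to AC2(b).
\end{example}

\begin{example}
In the first step of Halpern's alternating sequence, the cause and a new
variable are the two parents of the effect. The new variable is a side
input, and it violates U1.
\end{example}

\section{Resets and Wires}\label{sec:tools}

The first lemma says when resetting hidden variables can be imitated by
resetting visible ones.

\begin{lemma}\label{lem:reset}
Let $\vS\subseteq\V-\{Y\}$, and suppose that no member of $\vR$ is an
$\vS$-bridge. Then there is a set $\vR'\subseteq\V$ such that $Y$ has the
same value under $\iv{\vS\gets\vs}{\vR}$ and $\iv{\vS\gets\vs}{\vR'}$. If
$\vR$ is disjoint from $\vS$ and contains no weak $\vS$-bridge, then
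$\vR'$ can be taken disjoint from $\vS$.
\end{lemma}

\begin{proof}
I first show that the value of $Y$ depends on $\vR$ only through the set
of $\vS$-paths that avoid $\vR$. Let $\vA$ be the set of variables on
these paths. By induction along $G$, a variable that cannot be reached
from $\vS$ by a path avoiding $\vR$ has its actual value. If $\vA$ is
empty, this applies to $Y$. Otherwise, it applies to each parent
$U\notin\vA$ of a variable in $\vA-\vS$; for if $U$ could be reached,
splicing would put $U$ on an $\vS$-path avoiding $\vR$. The variables in
$\vA\cap\vS$ are set by $\vs$, and those in $\vA-\vS$ obey their
equations. So $\vA$ and $\vs$ determine all the values on $\vA$,
including that of $Y$.

Now let $\vR'=\V-\vA$. An $\vS$-path that avoids $\vR$ avoids $\vR'$.
Suppose that an $\vS$-path $\tau$ contains $H\in\vR$. If $H$ is visible,
then $H\in\vR'$. If $H$ is hidden, then, as it is not a bridge, some
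visible variable of $\tau$ lies on no $\vS$-path avoiding $H$, and this
variable is in $\vR'$. So $\vR$ and $\vR'$ are avoided by the same
$\vS$-paths. Under the hypotheses of the last sentence of the lemma, the
variable found on $\tau$ can be taken outside $\vS$, so
$\vR'=\V-\vA-\vS$ works.
\end{proof}

All the counterexamples come from one construction. A \emph{wire} is a
path that ends at $Y$ and has at least one arrow. Given a finite list of
wires, possibly with repetitions, define a \emph{wire model} on $G$, with
a single context, as follows. The value of a variable other than $Y$ is a
tuple of bits: its \emph{own} bit, and one bit for each wire that has the
variable in its interior. The equations make every own bit $0$, and copy
a bit along each wire, starting with the own bit of its first variable.
The \emph{value} of a wire is the bit that it delivers to $Y$. Under an
intervention, this is the bit assigned to the wire at the last variable
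before $Y$ that is set, and it is $0$ if there is no such variable. To
set a variable to $\one$ is to make all its bits $1$.

Wires are labeled as \emph{guards}, \emph{tests}, or the \emph{signal}.
There is at least one guard and at most one signal, which is a causal
path. Unless I say otherwise, $Y$ is binary, and
\[
Y=1 \quad\text{iff}\quad
\text{all guards are $1$, and either the signal is $1$ or some test is $0$.}
\]
The actual value of $Y$, and of every bit, is $0$.%
\footnote{Some arrows of $G$ may be idle in a wire model. This is
inessential for Theorem~\ref{thm:main}. Give each variable other than $Y$
a copy of the own bit of each parent, and let $Y$ record the own bits of
its parents whenever it is nonzero. Then every arrow is a real
dependence, and whether $Y=0$ is unaffected.}
Given a (weak) $\vS$-bridge $H$ with path $\tau$, its \emph{bridge wires}
are the test $\tau$ and, for each non-exempt visible variable on $\tau$,
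a guard that is an $\vS$-path through that variable avoiding $H$.

\begin{lemma}\label{lem:wire}
\leavevmode
\begin{enumerate}
\item[(a)] For the bridge wires of an $\vS$-bridge, if
$\vR\subseteq\V-\{Y\}$ and the test is $0$ under $\iv{\vS\gets\vs}{\vR}$,
then some guard is $0$. The same holds for a weak $\vS$-bridge if
$\vs=\one$ and $\vR$ is disjoint from $\vS$.
\item[(b)] Suppose that the signal $\pi$ is the only wire starting at
$X$. If $(\vW,\vw,x')$ is a witness for the original or updated
definition, then $\vW$ avoids $\pi$, and all guards are $1$ under
$\vW\gets\vw$.
\item[(c)] Suppose also that a hidden variable $H$ on $\pi$ lies on no
guard, and that some test contains $H$ and follows $\pi$ from $H$ on.
Then the full model has no witness for either definition.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), either a visible variable on $\tau$ is reset, or the first
variable of $\tau$ has own bit $0$. The variable in question is not
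exempt. The guard through it is $0$, because no later variable on that
guard is in $\vS$.

For (b), under $\vW\gets\vw$ we have $Y=1$ with $X\gets x'$, and $Y=0$
with $X\gets0$. The difference must be carried by the signal, so no
variable of $\pi$ is in $\vW$. The guards do not depend on $X$, and they
are all $1$ when $Y=1$.

For (c), take a witness and consider $\iv{X\gets0,\vW\gets\vw}{\{H\}}$.
By (b), $H\notin\vW$, the guards are $1$, and the test is $0$. So $Y=1$,
contradicting AC2(b$'$).
\end{proof}

\section{The Stability of Causality and Non-Causality}

In this section I prove parts (a)--(c) of Theorem~\ref{thm:main}.

\subsection{The modified definition}

A set that is effective in $M$ is effective in $M'$. By
Lemma~\ref{lem:reset}, the converse holds for $\vS\subseteq\V-\{Y\}$ if
there is no $\vS$-bridge.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
It remains only to show that an $\{X\}$-bridge $H$ makes non-causation
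unstable. Use its bridge wires, with no signal. Under
$\iv{X\gets1}{\{H\}}$ the guards are $1$ and the test is $0$, so $\{X\}$
is effective in $M'$. By Lemma~\ref{lem:wire}(a), it is not effective in
$M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
I use the following observation. Suppose that $X$ belongs to a minimal
effective set $\vS$, and that $Y\ne y$ under $\iv{\vS\gets\vs}{\vR}$. By
minimality, leaving $X$ alone restores $Y=y$. In particular, some causal
path avoids $(\vS-\{X\})\cup\vR$.

\emph{Not being part of a cause.} Suppose that every hidden variable lies
on every causal path, and that $X$ belongs to a minimal effective set
$\vS$ of $M'$. By the observation, $\vS$ and the accompanying $\vR$ are
visible. So $\vS$ is effective in $M$, and it is minimal there because it
is minimal in $M'$.

Conversely, let the causal path $\pi$ avoid the hidden variable $H$. Let
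$\sigma$ be a path from $H$ to $Y$ that follows $\pi$ after first meeting
it. Take $\pi$ as the signal and $\sigma$ as the guard. From each visible
variable on $\sigma$ but not on $\pi$, run an extra wire along $\sigma$.
Let $Y=1$ iff the signal and the guard are both $1$, or some extra wire
is $1$. In $M'$, the set $\{X,H\}$ is effective and minimal. Suppose that
$X$ belongs to a minimal effective set $\vS$ of $M$. By the observation,
the signal makes a difference under the accompanying intervention. So the
guard is $1$, and no variable of $\pi$ other than $X$ is set. Hence $\vS$
contains a visible variable $U$ on $\sigma$ but not on $\pi$. But $\{U\}$
is effective by itself, through its extra wire, a contradiction.

\emph{Being part of a cause.} Suppose that the stated condition holds,
and that $X$ belongs to a minimal effective set $\vS$ of $M$. Then $\vS$
contains a minimal effective set $\vS'$ of $M'$. If $X\notin\vS'$, then
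some causal path avoids $\vS'$, so there is no $\vS'$-bridge. Thus $\vS'$
is effective in $M$, contradicting the minimality of $\vS$. So
$X\in\vS'$.

Conversely, let $H$ be an $\vS$-bridge, and let the causal path $\pi$
avoid $\vS$. Use the bridge wires and the signal $\pi$. In $M$, the set
$\vS\cup\{X\}$ is effective. No subset of $\vS$ is, by
Lemma~\ref{lem:wire}(a): the members of $\vS$ have only their own bits,
so leaving one alone is the same as resetting it. Hence $X$ belongs to a
minimal effective set of $M$. In $M'$, consider an effective set
containing $X$, with its intervention. If the set contains $Y$, it is not
minimal. Otherwise all the guards are $1$. Change the intervention by
leaving $X$ alone, resetting $H$, and making the test bit $0$ at each
later variable of the test that is set. The guards are unchanged and the
test is $0$, so $Y=1$. Again the set is not minimal.
\end{proof}

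\subsection{The original definition}

Given a set $\vW$ with $X\notin\vW$, call a variable \emph{live} if some
path from $X$ to it avoids $\vW$. A variable that is not live is in $\vW$
or has no live parent. So its value under $\vW\gets\vw$ is unaffected by
interventions on live variables.

For a set $\vL$, let $\partial\vL$ consist of the variables outside $\vL$
that have a child in $\vL$. If $\vL$ is a union of causal paths, every
member of $\partial\vL$ is a side input.

\begin{lemma}\label{lem:boundary}
If a model on $G$ has a witness for the original definition, then it has
one of the form $(\partial\vL,\vs,x')$, where $\vL$ is a nonempty union
of causal paths.
\end{lemma}

\begin{proof}
Given a witness $(\vW,\vw,x')$, let $\vL$ be the union of the causal
paths that avoid $\vW$. It is nonempty, since $X$ makes a difference to
$Y$. Its members are live. No member of $\partial\vL$ is live, for it
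would then lie on a causal path avoiding $\vW$. Let $\vs$ be the values
of $\partial\vL$ under $\vW\gets\vw$. However we intervene within $\vL$,
the values on $\vL$ are the same under $\partial\vL\gets\vs$ as under
$\vW\gets\vw$. Once $\partial\vL$ is set, resetting variables outside
$\vL\cup\partial\vL$ has no effect on $\vL$. So AC2(a) and AC2(b$'$)
carry over.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
\emph{Non-causation.} If all side inputs are visible, the witness in $M'$
given by Lemma~\ref{lem:boundary} is also a witness in $M$.

Conversely, let $H$ be hidden, with a child $C$ on a causal path $\pi$
that avoids $H$. Take $\pi$ as the signal, no tests, and one guard, which
goes from $H$ to $C$ and then follows $\pi$. Setting $H$ to $1$ gives a
witness in $M'$. In $M$, the guard can be made $1$ only by setting a
variable on $\pi$, so there is no witness, by Lemma~\ref{lem:wire}(b).

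\emph{Causation.} Suppose that there is no trap, and let $(\vW,\vw,x')$
be a witness in $M$. Let $\vW^*$ consist of all the variables of $G$ that
are not live, and let $\vw^*$ be their values under $\vW\gets\vw$. I
claim that $(\vW^*,\vw^*,x')$ is a witness in $M'$. AC2(a) is clear. For
AC2(b$'$), let $\vR$ be a set of live variables. Let $\vS=\vW^*\cap\V$,
which contains neither $X$ nor $Y$, and let $\vs$ be the restriction of
$\vw^*$. As $\vW\subseteq\vS\subseteq\vW^*$, setting any one of these
three sets has the same effect, whichever live variables are reset. Each
live variable is reached from $X$ by a path of live variables, and this
path avoids $\vS$. So $\vR$ contains no weak $\vS$-bridge. By
Lemma~\ref{lem:reset}, we can replace $\vR$ by a set $\vR'$ of visible
live variables without changing $Y$. And $Y=y$ under
$\iv{\vW\gets\vw}{\vR'}$, by AC2(b$'$) in $M$. (Since $X$ has no parents,
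there is no need to set it to $x$.)

Conversely, let $H$ be a trap, with set $\vS$ and path $\tau$. Use the
bridge wires, and a signal that goes from $X$ to $H$ avoiding $\vS$ and
then follows $\tau$. By Lemma~\ref{lem:wire}(a), $(\vS,\one,1)$ is a
witness in $M$. By Lemma~\ref{lem:wire}(c), there is none in $M'$.
\end{proof}

\section{What Does AC2(b) Change?}\label{sec:updated}

With AC2(b), we can no longer add variables to a witness freely, because
each may later be released on its own. As a result, variables far from
the causal paths can matter. Two facts about sealing will be used.
\begin{description}
\item[\rm S1.] If $Q\in\vA$ seals $\vA$, then two interventions that
agree outside $\vA$ and give $Q$ the same value give $Y$ the same value.
\item[\rm S2.] If an intervention sets $P$, then the value of $Q$ depends
only on what the intervention does on $\An_P(Q)$.
\end{description}
S2 is immediate. For S1, setting $Q$ to the common value changes neither
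outcome, and once $Q$ is set, no other member of $\vA$ can affect $Y$.

\subsection{Non-causation}

\begin{proof}[Proof that U1 is sufficient]
Start with a witness $(\vW,\vw,x')$ in $M'$, and let $\vZ$ be the
complement of $\vW$. I remove the hidden variables from $\vW$ one at a
time, maintaining that $\vZ$ is disjoint from $\vW$ and contains
$\V-\vW$, that AC2(a) holds, and that AC2(b) holds for all
$\vR\subseteq\vZ$. At the end we have a witness in $M$.

Let $H\in\vW$ be hidden, let $Q$ be visible with $H\lhd Q$, and let
$\vA=\An_H(Q)$. Let $q$ be the value of $Q$ under $\vW\gets\vw$. By S2,
it does not depend on $X$. Remove $H$ from $\vW$. If $Q$ is not already
in $\vW$, move it there from $\vZ$, with value $q$. AC2(a) is preserved,
by S1. An intervention required by the new AC2(b) that does not set $Q$
was required by the old one. Given one that does set $Q$, replace its
part on $\vA$ by the old assignment to $\vW\cap\vA$. The result was
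required by the old AC2(b). It gives $Q$ the value $q$, by S2, and so
gives $Y$ the same value, by S1.
\end{proof}

For necessity, we want a model in which a witness has to set $H$. The
difficulty is that a witness may instead set a visible descendant of $H$
to the value that it would have received. The model must detect this,
even when several variables are set in concert. It does so by comparing
what arrives at $Y$ along a tree with what arrives along other paths.

\begin{proof}[Proof that U1 is necessary]
Suppose that $G$ has private inputs and that U1 fails at $H$. Let $K$ be
$G$ without the arrows into $H$. Since $H\lhd Y$ fails, $K$ has a path
from $X$ to $Y$. Fix a path $\sigma=(Q_0,\dots,Q_n)$ from $H$ to $Y$, and
let $k$ be least such that $Q_k$ is reachable from $X$ in $K$. Then
$k\ge1$. Let $\pi$ go from $X$ to $Q_k$ in $K$ and then follow $\sigma$.

I build a tree $T\subseteq K$ in which every vertex has a unique path to
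$Y$. Say that $U$ is \emph{behind} $U'$ if $U'\ne U$ lies on the path in
$T$ from $U$ to $Y$. A \emph{leaf} has nothing behind it. Initially, $T$
is $\sigma$. If the second variable $C$ of $\pi$ is not $Q_k$, add the
part of $\pi$ from $C$ to $Q_k$, and the arrow to $C$ from a private
input $D$ of $C$. None of these added vertices is an ancestor in $K$ of a
$Q_j$ with $j<k$.

Say that $U$ \emph{escapes $j$} if $U\ne Q_j$ and $K$ has a path from $U$
to some $Q_r$ with $r>j$ that has no interior vertex on $\sigma$. There
is one stage for each $j$ such that $0<j<k$ and $Q_j$ is visible, taken
in increasing order. If, at the start of stage $j$, some vertex behind
$Q_j$ escapes $j$, call it $U_j$ and add nothing.

Otherwise, we add a \emph{branch}. Since $H\lhd Q_j$ fails and
$X\notin\An_H(Q_j)$, some $A\in\An_H(Q_j)$ has a path to $Y$ that avoids
$Q_j$. We can take this path to be in $K$, by starting it at $H$ if it
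contains $H$. Cut it at the first $Q_r$ with $r>j$. It does not meet
$\sigma$ earlier, for the last such meeting would be at a vertex behind
$Q_j$ that escapes $j$. So $A$ escapes $j$. Follow a path in $K$ from $A$
to $Q_j$ up to its first vertex $E$ in $T$. Then $E$ is $Q_j$ or is
behind $Q_j$, so $E\ne A$. Let $U_j$ be the last vertex before $E$ on
this path that escapes $j$, and add the part of the path from $U_j$ to
$E$. All the new vertices are behind $Q_j$, and $U_j$ is the only one of
them that escapes $j$.

In the final tree, $H$ is a leaf, $X$ does not occur, and all other
variables of $\pi$ are non-leaves.

\begin{lemma}\label{lem:tree}
Let $\vF$ be a set of vertices of $T$, none behind another, that avoids
$\pi$ and contains a visible $Q_i$. Then $K$ has a path from a leaf of
$T$ to $Y$ that avoids $\vF$.
\end{lemma}

\begin{proof}
We have $0<i<k$. Let $j$ be the last stage after $i$ at which a branch
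was added with $U_j$ behind a member of $\vF$. If there is none, let
$j=i$. In either case $U_j$ is behind a member of $\vF$, so neither $U_j$
nor any vertex behind it is in $\vF$. Let $\rho$ be a path showing that
$U_j$ escapes $j$. Go from a leaf to $U_j$ in $T$, then along $\rho$, and
then along $\sigma$. No vertex of $\sigma$ after $Q_i$ is in $\vF$, so it
suffices to show that no interior vertex of $\rho$ is.

Suppose that $F\in\vF$ is one. Then $F$ escapes $j$. It is not on
$\sigma$ or $\pi$, and it is not $D$, which has no parents. So $F$ was
added at some stage $l$. Since $F$ is not behind $Q_i$, we have $l>i$.

If $l\le j$, then $j>i$, so a branch was added at stage $j$. But then
$U_j$ is the only vertex added by the end of stage $j$ that is behind
$Q_j$ and escapes $j$, and $F\ne U_j$ is another. So $l>j$. If
$F\ne U_l$, then $U_l$ is behind $F$, contrary to the choice of $j$. If
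$F=U_l$, then $U_j$ escapes $l$, by way of $F$. As $U_j$ was already
behind $Q_l$ at the start of stage $l$, no branch was added at that
stage. This too is a contradiction.
\end{proof}

Now take the wire model whose signal is $\pi$, whose guards are the paths
in $T$ from the leaves to $Y$, and whose tests are all the paths in $K$
from the leaves to $Y$.

In $M'$, let $\vW$ consist of all variables other than $X$ and the
non-leaves of $T$. Then $(\vW,\one,1)$ satisfies AC2(a), since the guards
and the signal are $1$. Consider an intervention required by AC2(b) that
does not reset $Y$. The signal is $0$. If all the guards are $1$, then
every leaf is set to $\one$ and no non-leaf is reset. Every test then
starts with $1$, and passes only through variables that are left alone or
set to $\one$. So all the tests are $1$, and $Y=0$. Thus $X=0$ is a cause
of $Y=0$ in $M'$.

Suppose that $(\vW,\vw,x')$ is a witness in $M$. By
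Lemma~\ref{lem:wire}(b), $\vW$ avoids $\pi$ and makes every guard $1$. So
every guard meets $\vW$. Let $\vF$ consist of the last member of $\vW$ on
each guard. As $T$ is a tree, no member of $\vF$ is behind another. As
$\sigma$ is a guard, $\vF$ contains a visible $Q_i$. Under
$X\gets0,\vF\gets\vw$, every guard is still $1$, while the test given by
Lemma~\ref{lem:tree} is $0$. So $Y=1$, contradicting AC2(b).
\end{proof}

The assumption of private inputs cannot simply be dropped. Consider the
graph with arrows $X\to C\to Y$, $B\to C$, $B\to Q\to Y$, and $H\to Q$,
where only $H$ is hidden. U1 fails, yet non-causation is stable. A
witness that sets $H$ can set $Q$ instead, because the only effect of
releasing $B$ while $Q$ is set could already be had by resetting $C$.

\subsection{Causation}

\begin{proof}[Proof that U2 is sufficient]
Let $(\vW,\vw,x')$ be a witness in $M$. For each hidden $H$ that does not
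seal $\An(H)-\{X\}$, choose a visible $P_H\lhd H$. Extend the witness by
adding each such $H$ for which $P_H\in\vW$, with the value that $H$ has
under $X\gets x',\vW\gets\vw$. This does not affect AC2(a).

Consider an intervention required by AC2(b) for the extended witness, and
suppose that it sets or resets a hidden variable $H$. Change it as
follows.
\begin{itemize}
\item If $H$ seals $\vA=\An(H)-\{X\}$, then $H$ is being reset. Leave all
of $\vA$ alone instead.
\item If $P_H\notin\vW$, then again $H$ is being reset. On
$\vA=\An_{P_H}(H)$, reset $P_H$ and leave the rest alone.
\item If $P_H\in\vW$, then on $\vA=\An_{P_H}(H)$, set $\vW\cap\vA$
according to $\vw$ and leave the rest alone.
\end{itemize}
In each case $H$ keeps its value (by S2 in the last two cases), so $Y$
does too, by S1. The new intervention is again one required by AC2(b),
and it involves fewer hidden variables. Repeating, we reach an
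intervention required by AC2(b) in $M$. So $Y=y$.
\end{proof}

\begin{proof}[Proof that U2 is necessary]
Suppose that $G$ has private inputs, that all hidden variables are
descendants of $X$, and that U2 fails at $H$. Let $\vB$ be the set of
variables $U\ne X$ such that $H$ seals $\{U\}$. An \emph{entry} is a path
to $H$ whose first vertex, and no other, is outside $\vB$. An entry
\emph{leaks} if it does not start at $X$; its first vertex then has a
path to $Y$ avoiding $H$. Since $H$ does not seal $\An(H)-\{X\}$, some
entry leaks.

No visible $P$ is interior to all entries, for then
$\An_P(H)\subseteq\vB$, and so $P\lhd H$. Apply the max-flow min-cut
theorem, with capacity $1$ on the visible members of $\vB$ and no other
capacity constraints. It gives two entries, possibly equal, with no
visible interior vertex in common. Call their visible interior vertices
\emph{marked}. Any path to $H$ can be \emph{diverted}: follow it to its
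first marked vertex, if there is one, and continue along the entry
containing that vertex. The result avoids the marked vertices of at least
one of the two entries.

It follows that there are a leaking entry $\eta$ and a path $\pi_0$ from
$X$ to $H$ that avoids the visible interior vertices of $\eta$. If
exactly one of the two entries leaks, use them as they are. If both leak,
divert a path from $X$ to $H$. If neither leaks, divert a leaking entry.

Let $A$ be the first vertex of $\eta$, and let $\delta$ be a path from
$A$ to $Y$ that avoids $H$, and hence $\vB$. If $A$ is a descendant of
$X$, let $D$ be a private input of $A$. Otherwise $A$ is visible, and we
let $D=A$. Let $\gamma$ be a path from $H$ to $Y$, let $C$ be its second
vertex, and let $D'$ be a private input of $C$. The signal is $\pi_0$
followed by $\gamma$. The test starts at $D$ and follows $\eta$ and then
$\gamma$. One guard starts at $D$ and follows $\delta$. The other starts
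at $D'$ and follows $\gamma$ from $C$. By Lemma~\ref{lem:wire}(c), there
is no witness in $M'$.

In $M$, let $\vW$ consist of $D$, $D'$, and the visible interior vertices
of $\eta$. It avoids the signal, so $(\vW,\one,1)$ satisfies AC2(a).
Consider an intervention required by AC2(b) that does not reset $Y$, and
under which both guards are $1$. Then $D$ is set to $\one$, and neither
$A$ nor any variable of $\gamma$ after $H$ is reset. The remaining
variables of the test are hidden or in $\vW$. So the test is $1$, and, as
the signal is $0$, we have $Y=0$. Thus $X=0$ is a cause of $Y=0$ in $M$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Normality}

Suppose that $M$ and $M'$ each come with a normality preorder on
\emph{worlds}, that is, assignments to their endogenous variables. Call a
world \emph{admissible} if it is at least as normal as the actual world.
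The updated definition \emph{with normality} requires the world produced
by the intervention in AC2(a) to be admissible. Halpern
\cite[Corollary 6.4]{Hal16} shows that if $X=x$ is not a cause in $M$,
then it is not a cause in $M'$, provided that
\begin{enumerate}
\item[(i)] in each context, an intervention on visible variables produces
an admissible world in $M$ iff it does so in $M'$; and
\item[(ii)] in the given context, no world in which a hidden variable
violates its equation is admissible.
\end{enumerate}

\begin{corollary}\label{cor:normal}
If U2 holds, then $M$ and $M'$ give the same verdict under the updated
definition with normality whenever (i) and (ii) hold. If $G$ has private
inputs and all hidden variables are descendants of $X$, then U2 is
necessary for this conclusion.
\end{corollary}

\begin{proof}
Non-causes are covered by Halpern's result. For causes, the proof that U2
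is sufficient adds variables to the witness only at the values they
already have in AC2(a). So the world is unchanged, and it is admissible
in $M'$ by (i). For necessity, use the model just constructed. Make all
worlds of $M$ equally normal. In $M'$, make the worlds in which all
hidden variables obey their equations equally normal, and more normal
than the rest. Then (i) and (ii) hold, $M$ has an admissible witness, and
$M'$ has no witness at all.
\end{proof}

\section{How Many Variables Do We Need?}\label{sec:min}

So far $\V$ has been given. The criteria also tell us how to choose it.

\begin{theorem}\label{thm:min}
For each of the original and modified definitions, we can compute from
$G$, $X$, and $Y$, in polynomial time, a family of pairwise disjoint sets
of variables such that a set $\V\supseteq\{X,Y\}$ is appropriate iff it
meets every set in the family.
\end{theorem}

Thus all minimal appropriate sets have the same size. Moreover, a
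superset of an appropriate set is appropriate, so once such a set is
reached, no further variables of $G$ can make the verdict alternate.

\begin{proof}
For the modified definition, let $\Paths(U)$ be the set of causal paths
through $U$. A hidden $H$ fails to be an $\{X\}$-bridge iff every path in
$\Paths(H)$ contains a visible $U$ with $\Paths(U)\subseteq\Paths(H)$. So
$\V$ is appropriate iff every set $\Paths(U)$ is a union, possibly empty,
of sets $\Paths(U')$ with $U'$ visible. Call $\Paths(U)$
\emph{irreducible} if it is not a union of smaller sets of this form.
Every $\Paths(U)$ is a union of irreducible ones. So $\V$ is appropriate
iff it meets $\{U:\Paths(U)=I\}$ for every irreducible $I$. Both
inclusion and irreducibility are reachability questions: $\Paths(U)$ is
irreducible iff some causal path through $U$ avoids every $U'$ with
$\Paths(U')\subsetneq\Paths(U)$.%
\footnote{This combinatorial problem is closely related to that of
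choosing the fewest blocks of a program to monitor so as to learn which
blocks were executed, which Chen et al.~\cite{Chen} solve in linear time.
When only one variable is hidden, an $\{X\}$-bridge is what they call an
ambiguous node.}

For the original definition, call a variable a \emph{merge} if it has at
least two parents. A \emph{thread} is a maximal path each of whose arrows
is the only arrow out of its tail and the only arrow into its head. The
threads partition the variables. A thread is \emph{critical} if its last
variable is a descendant of $X$, a descendant of a merge, and a parent of
a merge. The family consists of the singletons of the side inputs, and
the critical threads that contain no side input. By
Theorem~\ref{thm:main}(c), it suffices to prove part (b) of the following
lemma.
\end{proof}

\begin{lemma}\label{lem:thread}
Suppose that every side input is visible.
\begin{enumerate}
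\item[(a)] If a descendant $C$ of $X$ has a hidden parent $H$ and another
parent $A$, then $H$ is a descendant of $X$, $A$ is visible, and every
path from $X$ to $A$ contains $H$.
\item[(b)] There is a trap iff some critical thread is entirely hidden.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), $H$ is not a side input, so it lies on every path from $X$ to
$C$, and hence on every path from $X$ to $A$. If $A$ were hidden, the
same would hold with $A$ and $H$ exchanged, contradicting acyclicity.

For (b), let $H$ end a hidden critical thread. Let $C$ be a merge that is
a child of $H$, and let $A$ be another parent of $C$. Walk back from $H$
through variables with one parent until a merge $N$ is reached (possibly
$N=H$), and let $\lambda$ be the resulting path from $N$ to $H$. Then $N$
is a descendant of $X$. Take a shortest path from $X$ to $N$, and a
parent $B$ of $N$ that is not on it. $B$ is a side input, so it is
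visible. Let $\vS=\{A,B\}$. By (a), the chosen path followed by $\lambda$
avoids $\vS$. Let $\tau$ go from $B$ along $\lambda$ to $C$, and on to
$Y$. This is an $\vS$-path. Its variables after $H$ lie on an $\vS$-path
from $A$ that avoids $H$.

If $\lambda$ is entirely hidden, this shows that $H$ is a trap.
Otherwise, the thread is a proper final segment of $\lambda$, and the
variable $E$ just before it has a second child. A path from $E$ to $Y$
through that child avoids $H$, since the variables of the thread have
only one parent each. It avoids $A$ by (a), and $B$ by acyclicity. So the
visible variables of $\lambda$ also lie on an $\vS$-path that avoids $H$.
Again $H$ is a trap.

Conversely, let $H$ be a trap, with set $\vS$ and path $\tau$, and let
$\pi_0$ be a path from $X$ to $H$ avoiding $\vS$. The first visible
variable after $H$ on $\tau$ lies on an $\vS$-path avoiding $H$. So
$\tau$ has a merge after $H$ and no later than that variable. Let $H'$ be
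the predecessor of the first such merge. The variables of $\tau$ from $H$
to $H'$ are hidden, and $H'$ ends its thread. Some ancestor of $H$ is a
merge, for otherwise $\pi_0$ would contain all the ancestors of $H$,
including the start of $\tau$. So the thread of $H'$ is critical.

Suppose that this thread has a visible variable, and let $P$ be the last
one. The later variables of the thread are hidden and have one parent
each, so they include $H$, and $P$ lies on both $\tau$ and $\pi_0$. Hence
$P\notin\vS$, and $P$ is not exempt. But every path from $P$ to $Y$
contains $H$, a contradiction.
\end{proof}

\section{When Can Two Stories Be Told?}\label{sec:stories}

A set of variables can be inappropriate for two reasons. The reduct may
lack the information needed to find the right verdict. Or it may have the
information, although applying the definition to it gives the wrong
answer. Halpern's method of telling two stories points to the first
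problem.

\begin{definition}
$\V$ is \emph{ambiguous} if there are two models on $G$ with the same
reduct that, in some context, disagree on whether $X=x$ is a cause of
$Y=y$. A \emph{route} is a path between distinct visible variables whose
interior is hidden. A \emph{double route} is a pair of distinct routes
with the same start and the same end.
\end{definition}

\begin{theorem}\label{thm:stories}
For the modified definition, $\V$ is ambiguous iff some double route
starts at a descendant of $X$. For the original definition, $\V$ is
ambiguous iff some side input is hidden or some double route ends at a
descendant of $X$.
\end{theorem}

A double route plays a role like that of the recanting witness of Avin,
Shpitser, and Pearl \cite{ASP05} for path-specific effects. In its
absence, resetting a hidden variable amounts to feeding actual values
into some of the arguments of an equation of the reduct.

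\begin{lemma}\label{lem:subst}
Let $I=\iv{\vS\gets\vs}{\vR}$, where $\vS\subseteq\V$, and let $Q$ be a
visible variable outside $\vS\cup\vR$. Suppose that no double route goes
from a descendant of $\vS$ to $Q$. Let $J$ set each visible $P\ne Q$ to
its value under $I$ if $P$ has a route to $Q$ whose interior avoids
$\vR$, and to its actual value otherwise. Then $Q$ has the same value
under $I$ and $J$.
\end{lemma}

\begin{proof}
Variables that are not descendants of $\vS$ have their actual values
under both interventions. Let $U\ne Q$ be a descendant of $\vS$ that has
a path to $Q$ with hidden interior. This path is unique, since two such
paths would extend back to a double route from a descendant of $\vS$. I
claim that, under $J$, $U$ has its $I$-value if the interior of the path
avoids $\vR$, and its actual value otherwise.

For visible $U$ this is the definition of $J$. For hidden $U$, use
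induction along $G$. If neither $U$ nor any interior vertex is in $\vR$,
then the parents of $U$ have their $I$-values, and so does $U$. Otherwise
the parents have their actual values, and so does $U$; when $U\in\vR$,
this is also its $I$-value. This proves the claim. In particular, the
parents of $Q$ have the same values under $I$ and $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stories}]
Start with the modified definition. If no double route starts at a
descendant of $X$, apply Lemma~\ref{lem:subst} with $\vS=\{X\}$ to the
visible variables in topological order. This computes $Y$ under every
$\iv{X\gets x'}{\vR}$ from $G$ and the reduct, so these determine the
verdict.

If there is such a double route, one of its routes contains a hidden $H$
that the other avoids. Extend the two to causal paths in the same way.
Take the one through $H$ as the test and the other as the guard, with no
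signal. Resetting $H$ shows that $\{X\}$ is effective. For the second
model, run the test along the guard instead. The reduct is the same,
since the test meets the same visible variables. But now the test equals
the guard under every $\iv{X\gets x'}{\vR}$, so $\{X\}$ is not effective.

Now consider the original definition. Suppose that all side inputs are
visible and that no double route ends at a descendant of $X$. By
Lemma~\ref{lem:boundary}, we need only decide whether each
$(\partial\vL,\vs,x')$ is a witness. Since $\partial\vL$ is visible, the
reduct decides AC2(a). For AC2(b$'$), only sets $\vR\subseteq\vL$ matter.
Every route that ends in $\vL$ starts in $\vL\cup\partial\vL$, so
Lemma~\ref{lem:subst} computes the visible members of $\vL$ in
topological order. Thus $\V$ is not ambiguous.

If a side input $H$ is hidden, take the model built from it in the proof
of Theorem~\ref{thm:main}(c), in which $X=0$ is a cause. For the second
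model, let the guard receive the constant $0$ in place of the own bit of
$H$. The reduct is the same. Now the guard can be made $1$ only by
blocking the signal, so there is no witness.

Finally, suppose that all side inputs are visible and that a double route
goes from $P$ to a descendant $Q$ of $X$. Let $C$ begin the longest
common final segment of the two routes. A hidden parent of a descendant
of $X$ is itself a descendant of $X$, since it is not a side input.
Working back from $Q$, we see that $C$ is a descendant of $X$. The routes
enter $C$ from different parents, at least one of which, $H$, is hidden.
By Lemma~\ref{lem:thread}(a), the other is visible, so it is $P$. By the
same lemma, $P$ is not a descendant of $X$, as it is a proper ancestor of
$H$.

Fix a path $\gamma$ from $C$ to $Y$. The guard is the arrow $P\to C$, the
test follows the route from $P$ through $H$ to $C$, and the signal goes
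from $X$ through $H$ to $C$; all three then follow $\gamma$. By
Lemma~\ref{lem:wire}(c), there is no witness. If the test is run along
the guard instead, the reduct is the same, and setting $P$ to $1$ gives a
witness.
\end{proof}

The naive rock-throwing model of Example~\ref{ex:rock} has a double route
from $\var{ST}$ to $\var{BS}$. So it is ambiguous about Suzy's throw
under both definitions. Example~\ref{ex:gun} is different. For the
original definition, the model without $E$ is inappropriate but not
ambiguous: given the graph, the right verdict can be recovered from it.

The same gap occurs for the modified definition. Take the paths
$X\to P\to Y$, $X\to Q\to Y$, and $P\to H\to Q$, with only $H$ hidden.
Then $H$ is an $\{X\}$-bridge, although it merely subdivides an arrow and
there is no double route. So, for the modified definition, Halpern and
Hitchcock's question of whether new variables create new causal paths is
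exactly the test for ambiguity, while appropriateness requires more.

\section{Conclusions}\label{sec:concl}

Once a causal graph is accepted, the question of which of its variables
the original or modified definition needs, in order to get a given
single-variable claim right for all equations, has an exact and
efficiently computable answer. A modeler whose variables pass the test
need not know the equations of the omitted ones. If they fail it, the
proofs supply a model on the same graph in which the omission changes the
verdict.

The results do not say which graph to accept, and a set that fails the
test may still give the right verdict for particular equations. Two
mathematical questions also remain. For the updated definition, I have no
exact criterion in graphs without private inputs, nor for the stability
of causation when some hidden variables are not descendants of $X$. And
the counterexamples use variables whose values are tuples of bits. All
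the conditions remain sufficient if every variable must be binary, but I
have not determined which of them remain necessary.

\end{document}
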